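\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sB}{\mathscr{B}}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Menu}{Menu}
\DeclareMathOperator{\GFOR}{GFOR}

\title{Approximating Optimal Revenue with Discounted Submenus\\
under Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One object is sold to one buyer whose valuation and ex-post budget are
private and possibly correlated. Carbajal and Mu'alem proved that if
both lie in $[L,H]$, where $0<L<H<\infty$, then
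$(1+\lfloor\log_{1+\epsilon}(H/L)\rfloor)^2$ lotteries are enough to
guarantee a fraction $1-\epsilon$ of the optimal revenue. We give a
short, direct proof with the same constants. Take any mechanism, keep the
lotteries it assigns to a geometric grid of types, and multiply their
prices by $1-\epsilon$. One elementary comparison of two lotteries shows
that every type in $[L,H]^2$ still pays at least $1-\epsilon$ times what
she paid before. We also derive their impossibility results for small
menus from a single mechanism, and show that for fixed $0<\epsilon<1$
the menu size needed on $[L,H]^2$ has order $\log(H/L)$ as
$H/L\to\infty$.
\end{abstract}

\section{Introduction}

We consider the sale of one object to a buyer who knows both what the
object is worth to her and how much she can spend. The seller knows only
the joint distribution of these two numbers. He may offer lotteries, but
the buyer pays only when she wins, and that payment must fit within her
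budget. Maximizing revenue can then take infinitely many lotteries, so
one would like to know how many are needed to come close.

Carbajal and Mu'alem \cite{CM} address this question. Their main positive
result \cite[Proposition~2]{CM} concerns valuations and budgets in an
interval $[L,H]$ with $0<L<H<\infty$. It says that, whatever the
correlation, menus of size
\[
   \bigl(1+\lfloor\log_{1+\epsilon}(H/L)\rfloor\bigr)^2
\]
guarantee a fraction $1-\epsilon$ of the optimal revenue. The purpose of
this paper is to give a simpler proof.

Section~\ref{S:setting} describes the model and proves the one fact we
need about it (Lemma~\ref{L:compare}). If a type selects a lottery from a
menu, then at every higher valuation this lottery is strictly better than
all entries with a smaller expected payment. This includes entries that
the original type cannot afford.

Section~\ref{SS:good} proves the main result
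(Proposition~\ref{P:main}). From an arbitrary mechanism we keep the
lotteries assigned to a grid of types, and we discount them. Each type is
then compared with the grid point just above her. Before the discount she
pays no more than the grid point does. After the discount she behaves
like a type above the grid point, and so pays at least its discounted
price. Both comparisons are instances of Lemma~\ref{L:compare}.

The rest of Section~\ref{S:gaps} is not needed for the main result.
Section~\ref{SS:bad} obtains the negative results on menu size in
\cite[Propositions~3--6]{CM} from one mechanism
(Proposition~\ref{P:bad}). Section~\ref{SS:log} shows that, for fixed
$0<\epsilon<1$ and large $H/L$, a different submenu reduces the size from
order $\log^2(H/L)$ to order $\log(H/L)$, which is best possible
(Proposition~\ref{P:log}). We do not revisit the results of \cite{CM} on
cash bonds or strong incentive constraints. No proof below relies on an
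outside result.

\subsection*{Related Work}

Without a budget, a posted price is optimal (Myerson \cite{My}). Chawla,
Malec and Malekian \cite{CMM} show that two lotteries suffice when the
budget is public. Che and Gale \cite{CG} show that a private budget can
call for a continuum of options, and \cite{CM} adapts their example to
ex-post constraints.

The only earlier proof of the main result that we know is the one in
\cite{CM} and its conference version \cite{CM24}. It introduces two
auxiliary buyers, one scaled down and one rounded down to a geometric
grid. It passes to mechanisms that break ties in the seller's favor,
invoking Babaioff, Gonczarowski and Nisan \cite{BGN}, and selects an
optimal such mechanism for the rounded buyer. It then compares the three
buyers through a revenue monotonicity theorem, with an extension lemma to
define mechanisms off the support. These last two tools adapt results of
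Hart and Reny \cite{HR}. We take the geometric grid from \cite{CM}, and
Lemma~\ref{L:compare} is a single-crossing argument of the kind that
underlies their monotonicity theorem. Our proof needs no auxiliary buyer,
no reduction to favorable tie-breaking, no optimal mechanism and no
extension lemma.

Discounting prices to protect revenue from small perturbations is a
standard idea, which Balcan, Blum, Hartline and Mansour \cite{BBHM}
attribute to Nisan. Madar\'asz and Prat \cite{MP} apply a discount to a
menu designed for an approximate type space. For several goods with
bounded values and no budget, Hart and Nisan \cite[Section~9]{HN} combine
discounts with rounding of the menu and control the loss type by type. In
\cite{HN25} they show that a uniform discount alone makes revenue robust.
The usual analysis adds up two incentive constraints. With budgets one of
them may be missing, and Lemma~\ref{L:compare} takes its place.

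Section~\ref{SS:bad} owes its ingredients to \cite{CM}. The upper bound
used there is a form of \cite[Lemma~3]{CM}; see also
\cite[Proposition~3.1]{HN}. The mechanism and the two unbounded examples
are continuous versions of those in \cite[Proposition~6]{CM}. We observe
that, in continuous form, incentive compatibility is a one-variable
maximization, and that the same mechanism settles the other three
negative results on menu size.

\section{Setting}\label{S:setting}

We use the model and notation of \cite{CM}. A \emph{type}
$(v,w)\in\R_+^2$ consists of a valuation and a budget. A \emph{buyer} is
a random type $(V,W)$, whose coordinates may be dependent.

\subsection{Lotteries and Mechanisms}

A \emph{lottery} $(q,p)\in[0,1]\times\R_+$ delivers the object with
probability $q$ for an expected payment $p$. It gives type $(v,w)$ the
utility $vq-p$. Since only a winner pays, she can \emph{afford} it when
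$p\le wq$.

A \emph{mechanism} is a Borel map
$\mu=(x,s)\colon\R_+^2\to[0,1]\times\R_+$ such that, for all types
$(v,w)$ and $(\tilde v,\tilde w)$,
\begin{align}
 s(v,w)&\le w\,x(v,w), \tag{BF}\label{BF}\\
 s(v,w)&\le v\,x(v,w), \tag{IR}\label{IR}\\
 v\,x(v,w)-s(v,w)&\ge v\,x(\tilde v,\tilde w)-s(\tilde v,\tilde w)
   \quad\text{if } s(\tilde v,\tilde w)\le w\,x(\tilde v,\tilde w).
   \tag{IC}\label{IC}
\end{align}
These are budget feasibility, individual rationality and incentive
compatibility. Write $\cM$ for the set of mechanisms. Let $\Menu(\mu)$ be
the range of $\mu$ with $(0,0)$ removed, and let $\cS_m$ consist of the
mechanisms with $|\Menu(\mu)|\le m$.

To \emph{offer} a set of at most $m$ lotteries is to adjoin $(0,0)$ and
give every type in $\R_+^2$ her best affordable lottery, with ties
resolved by any fixed order. The resulting map is Borel and satisfies the
three constraints by construction, so it belongs to $\cS_m$.

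\subsection{Revenue Guarantees}

Put $\Rev(V,W)=\sup_{\mu\in\cM}\E[s(V,W)]$, and write
$\Rev(V,W\,|\,\cS_m)$ for the same supremum over $\cS_m$. The
\emph{guaranteed fraction of optimal revenue} \cite{HN17} for a family
$\sB$ of buyers is
\[
  \GFOR(\cS_m;\sB)=\inf_{(V,W)\in\sB}
  \frac{\Rev(V,W\,|\,\cS_m)}{\Rev(V,W)},
\]
where ratios $0/0$ and $\infty/\infty$ are ignored. For $0<L<H<\infty$,
let $\sB_{[L,H]}$ be the family of buyers supported in $[L,H]^2$. Such a
buyer has $L\le\Rev(V,W)\le H$: the seller can post the price $L$, and
\eqref{IR} caps payments at $H$. Let $\sB_0$ be the family supported in
$[0,1]^2$, and $\sB_u$ the family whose valuations and budgets are
unbounded above and bounded away from zero.

\subsection{Comparing Two Lotteries}

A lottery with a smaller expected payment may cost more upon winning, and
then \eqref{IC} may say nothing about it. In that case \eqref{BF} and
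\eqref{IR} supply the inequality we need.

\begin{lemma}\label{L:compare}
Let $\mu\in\cM$, let $(q,p)=\mu(v,w)$, and let
$(q',p')\in\Menu(\mu)\cup\{(0,0)\}$. If $v'q'-p'\ge v'q-p$ for some
$v'>v$, then $p'\ge p$.
\end{lemma}

\begin{proof}
Let $z=\min(v,w)$, so that $p\le zq$ by \eqref{BF} and \eqref{IR}. If
$p'\ge zq'$, subtraction gives $p-p'\le z(q-q')$. If $p'<zq'$, then
$(q',p')$ is a menu entry that $(v,w)$ can afford, and \eqref{IC} gives
$p-p'\le v(q-q')$. In either case $p>p'$ would force $q>q'$, and hence
$p-p'<v'(q-q')$, contrary to the hypothesis.
\end{proof}

\section{Revenue Gaps}\label{S:gaps}

\subsection{Good Approximations with Discounted Submenus}\label{SS:good}

We can now prove the main result. The last assertion below is
\cite[Proposition~2]{CM}.\footnote{That proposition also allows
$\epsilon\ge1$, where it holds because revenue is non-negative.}

\begin{proposition}\label{P:main}
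Let $0<L<H<\infty$ and $0<\epsilon<1$, and put
$n=1+\lfloor\log_{1+\epsilon}(H/L)\rfloor$. For every $\mu=(x,s)\in\cM$
there is a mechanism $\nu\in\cS_{n^2}$ in which every type
$(v,w)\in[L,H]^2$ has expected payment at least $(1-\epsilon)s(v,w)$.
Consequently,
\[
   \GFOR(\cS_{n^2};\sB_{[L,H]})\ \ge\ 1-\epsilon .
\]
\end{proposition}

\begin{proof}
Let $G=\{L(1+\epsilon)^i: i=1,\dots,n\}$, whose largest element exceeds
$H$. Let $\nu\in\cS_{n^2}$ offer the lotteries
\[
   \bigl(x(g),\,(1-\epsilon)s(g)\bigr),\qquad g\in G\times G .
\]
Fix $(v,w)\in[L,H]^2$. Let $\bar v$ and $\bar w$ be the smallest elements
of $G$ strictly above $v$ and $w$, respectively, and write
$(\bar q,\bar p)=\mu(\bar v,\bar w)$. Rounding up multiplies each
coordinate by at most $1+\epsilon$, so
\[
  (1-\epsilon)\bar v<v<\bar v
  \qquad\text{and}\qquad
  (1-\epsilon)\bar w<w<\bar w .
\]

\smallskip\noindent
\emph{Step 1: under $\mu$, type $(v,w)$ pays at most $\bar p$.}
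Type $(\bar v,\bar w)$ can afford $\mu(v,w)$, so by \eqref{IC} she weakly
prefers $(\bar q,\bar p)$ to it. Since $\bar v>v$, Lemma~\ref{L:compare}
gives $\bar p\ge s(v,w)$.

\smallskip\noindent
\emph{Step 2: under $\nu$, type $(v,w)$ pays at least
$(1-\epsilon)\bar p$.}
She can afford the offered lottery $(\bar q,(1-\epsilon)\bar p)$, because
$(1-\epsilon)\bar p\le(1-\epsilon)\bar w\bar q\le w\bar q$. Write her
choice as $(q',(1-\epsilon)p')$, with
$(q',p')\in\Menu(\mu)\cup\{(0,0)\}$. Comparing the two utilities and
dividing by $1-\epsilon$ gives
\[
   \frac{v}{1-\epsilon}\,q'-p'\ \ge\ \frac{v}{1-\epsilon}\,\bar q-\bar p .
\]
Since $v/(1-\epsilon)>\bar v$, Lemma~\ref{L:compare} applied at
$(\bar v,\bar w)$ gives $p'\ge\bar p$.

\smallskip
The two steps prove the first assertion. For the second, take
expectations and then the supremum over $\mu$.
\end{proof}

\begin{remark}
The passage from $\mu$ to $\nu$ uses only the values of $\mu$ at $n^2$
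types fixed in advance, and no information about the distribution beyond
$L$ and $H$. Ties cause no trouble because both steps compare strictly
different valuations.
\end{remark}

\subsection{Bad Approximations from a Single Mechanism}\label{SS:bad}

Neither bound on the support can be dropped from
Proposition~\ref{P:main}. Part (i) of the next result contains
\cite[Proposition~4]{CM}, part (ii) contains
\cite[Propositions~3 and~6]{CM}, and part (iii) contains
\cite[Proposition~5]{CM}, for the same distributions as there.

\begin{proposition}\label{P:bad}
The following statements hold, with $m$ ranging over the positive
integers.
\begin{enumerate}
\item[(i)] If $0<L<H<\infty$, then
$\GFOR(\cS_m;\sB_{[L,H]})\le 2m/\ln(H/L)$. Hence $\GFOR(\cS_m;\sB_0)=0$.
\item[(ii)] There are two buyers in $\sB_u$, one correlated and one
independent, with $\Rev(V,W)=\infty$ and $\Rev(V,W\,|\,\cS_m)\le m$ for
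every $m$. Hence $\GFOR(\cS_m;\sB_u)=0$.
\item[(iii)] Let $k\ge2$ be an integer and $B=2k$. Let $V_k\ge B^{k+1}$
be constant, and let $W_k$ take the values $B,B^2,\dots,B^k$, with
$\Prob\{W_k\ge B^i\}=B^{1-i}$ for $i=1,\dots,k$. Then
\[
  \frac{\Rev(V_k,W_k\,|\,\cS_m)}{\Rev(V_k,W_k)}\ \le\ \frac{4m}{k},
\]
which tends to zero when $k\to\infty$ and $m=o(k)$.
\end{enumerate}
\end{proposition}

All three parts follow by substitution into two bounds.

\begin{lemma}\label{L:bounds}
For a buyer $(V,W)$, put $\Pi(W)=\sup_{t\ge0}t\,\Prob\{W\ge t\}$. Then
\[
  \Rev(V,W\,|\,\cS_m)\le m\,\Pi(W)
  \qquad\text{and}\qquad
  \Rev(V,W)\ge\int_1^\infty\Prob\{V\ge t^2,\ W\ge t\}\,dt .
\]
\end{lemma}

\begin{proof}
Only types with $w\ge p$ can afford an entry $(q,p)$. Each entry
therefore earns at most $\Pi(W)$, which is the first bound.

For the second, consider the lotteries $\ell_t=(1-1/t,\;t-1)$ for
$t\ge1$, and note that $\ell_1=(0,0)$. Type $(v,w)$ can afford $\ell_t$
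exactly when $t\le\max(1,w)$. Her utility $v+1-v/t-t$ increases for
$t<\sqrt v$ and decreases for $t>\sqrt v$. Her best affordable lottery is
thus $\ell_T$, where $T(v,w)=\max\{1,\min(\sqrt v,w)\}$. Assigning it to
her defines a mechanism, whose revenue $\E[T(V,W)-1]$ equals the
integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:bad}]
Let $Z$ have the equal-revenue distribution, $\Prob\{Z\ge t\}=1/t$ for
$t\ge1$.

(i) Changing the unit of money preserves revenue ratios, so assume $L=1$.
Take $V=H$ and $W=\min(Z,\sqrt H)$. Then $\Pi(W)=1$, and the integral in
Lemma~\ref{L:bounds} is $\frac12\ln H$. This proves the inequality. For
$\sB_0$, apply it with $H=1$ and let $L\to0$.

(ii) Take $W=Z$, so that $\Pi(W)=1$. For the correlated buyer let
$V=Z^2$. For the independent buyer let $\Prob\{V\ge t^2\}=1/(1+\ln t)$
for $t\ge1$. The integrands are $1/t$ and $1/(t(1+\ln t))$, and both
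integrals diverge.\footnote{Infinite revenue is not needed for
$\GFOR(\cS_m;\sB_u)=0$. For $\delta>0$, let
$\Prob\{W\ge t\}=t^{-1-\delta}$ for $t\ge1$, and $V=W^2$. Then $\Pi(W)=1$
and $1/\delta\le\Rev(V,W)\le\E[W]<\infty$.}

(iii) For $1\le i\le k$ and $B^{i-1}<t\le B^i$ we have
$\Prob\{W_k\ge t\}=B^{1-i}$, so $\Pi(W_k)=B$. If $i\le\lceil k/2\rceil$,
then $V_k\ge t^2$ throughout this interval, which therefore contributes
$B-1$ to the integral. Hence
$\Rev(V_k,W_k)\ge\lceil k/2\rceil(B-1)\ge kB/4$.
\end{proof}

\subsection{Logarithmic Menus}\label{SS:log}

For fixed $\epsilon$, Proposition~\ref{P:main} uses a menu of order
$\log^2(H/L)$, while Proposition~\ref{P:bad}(i) demands only order
$\log(H/L)$. Grouping types by their payments closes this gap.

\begin{proposition}\label{P:log}
Let $0<L<H<\infty$ and $0<\epsilon<1$, and put
$N=1+\lfloor\log_{1+\epsilon}(H/(\epsilon L))\rfloor$. Then
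\[
   \GFOR(\cS_N;\sB_{[L,H]})\ \ge\ (1-\epsilon)^3 .
\]
\end{proposition}

\begin{proof}
Fix $\mu=(x,s)\in\cM$. For $j=1,\dots,N$, let
\[
  C_j=\bigl\{(v,w)\in[L,H]^2:\
  \epsilon L(1+\epsilon)^{j-1}\le s(v,w)<\epsilon L(1+\epsilon)^j\bigr\}.
\]
These sets cover all types in $[L,H]^2$ who pay at least $\epsilon L$. In
each non-empty $C_j$ choose a representative $(\bar v,\bar w)$ such that
$(1-\epsilon)\bar v<v$ for all $(v,w)\in C_j$. This is possible because
the infimum of the valuations in $C_j$ is positive. Let $\nu\in\cS_N$
offer the representatives' lotteries, with payments multiplied by
$1-\epsilon$.

Take $(v,w)\in C_j$, and write $(q,p)=\mu(v,w)$ and
$(\bar q,\bar p)=\mu(\bar v,\bar w)$. The definition of $C_j$ gives
$(1-\epsilon)\bar p\le p$ and $(1-\epsilon)p\le\bar p$. We claim that
$(v,w)$ can afford $(\bar q,(1-\epsilon)\bar p)$. This is clear if
$\bar p\le w\bar q$. Otherwise
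$w\bar q<\bar p\le\min(\bar v,\bar w)\,\bar q$, so $w<\bar v$ and
$w<\bar w$. The representative can then afford $(q,p)$, and \eqref{IC}
gives
\[
  (\bar v-w)\bar q\ >\ \bar v\bar q-\bar p\ \ge\ \bar vq-p
  \ \ge\ (\bar v-w)q .
\]
Thus $\bar q>q$, and $(1-\epsilon)\bar p\le p\le wq\le w\bar q$, as
claimed.

Step~2 in the proof of Proposition~\ref{P:main} needs only this
affordability and the inequality $v/(1-\epsilon)>\bar v$. So under $\nu$,
type $(v,w)$ pays at least $(1-\epsilon)\bar p\ge(1-\epsilon)^2p$. The
types outside the sets $C_j$ contribute at most $\epsilon L$ to the
revenue of $\mu$. Taking the supremum over $\mu$ and using
$\Rev(V,W)\ge L$, we obtain, for every buyer in $\sB_{[L,H]}$,
\[
  \Rev(V,W\,|\,\cS_N)\ \ge\ (1-\epsilon)^2\bigl(\Rev(V,W)-\epsilon L\bigr)
  \ \ge\ (1-\epsilon)^3\Rev(V,W). \qedhere
\]
\end{proof}

\section{Final Remarks}

With one object, one buyer and types in $[L,H]^2$, a small menu can be
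obtained from any mechanism by deleting lotteries and discounting the
rest. For $0<\epsilon<1$, let $m^*$ be the least menu size that
guarantees a fraction $1-\epsilon$ of the optimal revenue on
$\sB_{[L,H]}$. Proposition~\ref{P:bad}(i), together with
Proposition~\ref{P:log} applied to $\epsilon/3$, gives
\[
  \frac{1-\epsilon}{2}\,\ln\frac HL\ \le\ m^*\ \le\
  1+\log_{1+\epsilon/3}\frac{3H}{\epsilon L}.
\]
Hence $m^*=\Theta(\log(H/L))$ when $\epsilon$ is fixed and
$H/L\to\infty$. These bounds do not determine how $m^*$ grows as
$\epsilon\to0$.

\end{document}
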